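\documentclass[12pt]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\dto}{\stackrel{d}{\to}}
\newcommand{\Xb}{\overline{X}}
\newcommand{\bth}{\boldsymbol\theta}

\begin{document}

\title[Estimators for Bivariate Gamma Generalized Laplace Law]{A Short Proof of the Limit Theorems for Estimators of the Bivariate Gamma Generalized Laplace Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study maximum likelihood estimation for a normal mean-variance mixture whose gamma mixing variable is part of the data. Kozubowski, Sarantsev, and Spiker found the joint limit law of the five estimators. It takes three forms, according to whether the gamma shape is above, below, or equal to one. We give one short proof of all three results. A rotation of the Gaussian noise reduces the problem to the gamma sample, and a change of scale in a single integral then yields both nonstandard limits. The same integral shows that the stable and Gaussian parts of the limit are independent. The proof uses no Bessel functions, regular variation, or stable limit theorems.
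\end{abstract}


\maketitle
\thispagestyle{empty}

\section{Introduction}
\label{sec:intro}

Let $X$ have the gamma distribution with shape $\alpha>0$ and rate $\beta>0$, whose probability density function (PDF) is
\begin{equation}
\label{eq:gamma}
f(x)=\frac{\beta^\alpha}{\Gamma(\alpha)}x^{\alpha-1}e^{-\beta x},\quad x>0.
\end{equation}
For $\delta,\mu\in\mathbb R$, $\sigma>0$, and a standard normal $Z$ independent of $X$, put
\begin{equation}
\label{eq:model}
Y=\delta+\mu X+\sigma\sqrt X Z.
\end{equation}
Then $Y$ has the generalized asymmetric Laplace, or variance-gamma, distribution, a familiar model for asset returns (see, e.g., \cite{KKP,MS}). Kozubowski, Sarantsev, and Spiker \cite{KSS} take the pair $(X,Y)$ as the observation and call its law the {\it Bivariate Gamma Generalized Laplace} (BGGL) distribution.

Their main result, \cite[Theorems 4.1--4.3]{KSS}, is the joint limit law of the maximum likelihood estimators (MLEs). The MLE of $\delta$ converges at the rate $\sqrt n$ if $\alpha>1$, at the rate $n^{1/(2\alpha)}$ if $\alpha<1$, and at the rate $\sqrt{n\ln n}$ if $\alpha=1$. The first case is referred there to general likelihood theory. In the other two, conditioning on the gamma sample leads to the inverse square root of a random matrix, and from there to the sum $S_n=\sum_{i=1}^nX_i^{-1}$. The Laplace transform of $S_n$ is written through the Bessel function $K_\alpha$ and expanded by means of Bessel identities and L'Hospital's rule. Sarantsev \cite{Sar} treats more general mixing laws in the model whose only unknown parameter is $\delta$. He obtains the limit of $S_n$ from the theory of regular variation and stable domains of attraction.

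From \cite{KSS} we keep the idea of conditioning on the gamma sample and studying $S_n$. The rest of the argument is simplified as follows:

\begin{itemize}
\item Orthogonal regressors give exact scalar formulas for the estimation errors, valid for every $\alpha$. All three theorems follow from one passage to the limit in these formulas.

\item The transform of $S_n$ is never evaluated. We rescale the variable in the integral that defines it. For $\alpha<1$ dominated convergence then gives the stable limit, and for $\alpha=1$ the same integral grows like a logarithm.

\item For $\alpha<1$, the full theorem requires the normalized sum $S_n$ to be asymptotically independent of the MLEs of $\alpha$ and $\beta$. This step is not carried out in \cite{KSS} (see Remark~\ref{rem:indep}). Here it costs one extra factor of modulus one in that integral.
\end{itemize}

The tools are classical. The rotation is the reduction of a normal linear model to canonical form \cite{Scheffe}, and limits of positive heavy-tailed sums are treated by transforms in \cite[Chapter XIII]{Feller}. For sums of reciprocals in the boundary case, see \cite{Janson,KR}. The independence of Gaussian and non-Gaussian stable limits is a general phenomenon, known from \cite{RG,Sharpe}. We assume none of these results, and no result of \cite{KSS,Sar}. The only probabilistic limit theorems we use are the law of large numbers, the finite-variance central limit theorem (CLT), L\'evy's continuity theorem, and the Slutsky and continuous mapping theorems.

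Section~\ref{sec:est} derives representations of the MLEs. Section~\ref{sec:asymp} states the three limit theorems, and the Appendix proves them.

\section{Parameter Estimation}
\label{sec:est}

Write $\upsilon=\sigma^2$ and $\bth=(\alpha,\beta,\delta,\mu,\upsilon)$. Let $(X_i,Y_i,Z_i)$, $i=1,\ldots,n$, be independent and identically distributed (IID) copies of $(X,Y,Z)$, with $n\ge3$, and let $\hat{\bth}_n$ be the MLE based on the pairs $(X_i,Y_i)$. A bar denotes a sample mean. The likelihood is the product of a gamma factor in $(\alpha,\beta)$ and a conditional Gaussian factor in $(\delta,\mu,\upsilon)$, so each factor is maximized on its own.

\subsection{The MLEs of $\alpha$ and $\beta$}
Put $\mathbf T(x)=(\ln x,-x)^\top$ and $A(\alpha,\beta)=\ln\Gamma(\alpha)-\alpha\ln\beta$. The PDF \eqref{eq:gamma} has the exponential family form $x^{-1}\exp\{(\alpha,\beta)\mathbf T(x)-A(\alpha,\beta)\}$. Hence $\mathbf T(X)$ has mean $\mathbf m=\nabla A(\alpha,\beta)$ and covariance matrix
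$$
\mathcal G=\nabla^2A(\alpha,\beta)=
\begin{bmatrix}\psi'(\alpha)&-1/\beta\\-1/\beta&\alpha/\beta^2\end{bmatrix},\qquad \psi=(\ln\Gamma)'.
$$
By the CLT,
\begin{equation}
\label{eq:V}
\mathbf V_n:=\sqrt n\,\bigl(\overline{\mathbf T(X)}-\mathbf m\bigr)\dto\mathbf V\sim\mathcal N_2(\mathbf 0,\mathcal G).
\end{equation}
No nontrivial linear combination of $\ln X$ and $X$ is constant, so $\mathcal G$ is positive definite for all $\alpha,\beta$. Thus the log-likelihood is strictly concave, and any solution of $\nabla A=\overline{\mathbf T(X)}$ is the unique MLE. By the inverse function theorem, $\nabla A$ has a smooth inverse near $\mathbf m$, with derivative $\mathcal G^{-1}$ at $\mathbf m$. By \eqref{eq:V}, a solution therefore exists with probability tending to one, and
\begin{equation}
\label{eq:ab}
\sqrt n\,(\hat\alpha_n-\alpha,\ \hat\beta_n-\beta)^\top=\mathcal G^{-1}\mathbf V_n+o_P(1).
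\end{equation}

\subsection{The MLEs of $\delta$, $\mu$, and $\upsilon$}
Recall that $S_n=\sum_{i=1}^nX_i^{-1}$.

\begin{proposition}
\label{prop:exact}
For each $n\ge3$ there are IID standard normal variables $N_1,\ldots,N_n$, independent of $(X_1,\ldots,X_n)$, such that almost surely
\begin{equation}
\label{eq:exact}
\hat\delta_n-\delta=\frac{\sigma N_1}{\sqrt{S_n-n/\Xb}},\qquad
\hat\mu_n-\mu=\frac{\sigma N_2}{\sqrt{n\Xb}}-\frac{\hat\delta_n-\delta}{\Xb},\qquad
\hat\upsilon_n=\frac{\sigma^2}{n}\sum_{k=3}^nN_k^2.
\end{equation}
\end{proposition}

\begin{proof}
Define $\mathbf p,\mathbf q,\mathbf r\in\mathbb R^n$ by
$$
p_i=X_i^{-1/2}-X_i^{1/2}/\Xb,\qquad q_i=X_i^{1/2},\qquad r_i=X_i^{-1/2}Y_i.
$$
Then $\mathbf p\perp\mathbf q$, $\|\mathbf p\|^2=S_n-n/\Xb$, and $\|\mathbf q\|^2=n\Xb$. Almost surely the $X_i$ are not all equal, so $\mathbf p\ne\mathbf 0$. With $\nu=\mu+\delta/\Xb$ and $\mathbf Z=(Z_1,\ldots,Z_n)$, the model \eqref{eq:model} reads
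$$
\mathbf r=\delta\mathbf p+\nu\mathbf q+\sigma\mathbf Z.
$$
Extend $\mathbf e_1=\mathbf p/\|\mathbf p\|$ and $\mathbf e_2=\mathbf q/\|\mathbf q\|$ by the Gram--Schmidt process to an orthonormal basis $\mathbf e_1,\ldots,\mathbf e_n$ that depends only on the $X_i$. Set $N_k=\langle\mathbf Z,\mathbf e_k\rangle$. Given the $X_i$, these variables are IID standard normal, so they are independent of the $X_i$.

Up to a term free of the parameters, the conditional log-likelihood is
$$
-\frac n2\ln\upsilon-\frac{1}{2\upsilon}\|\mathbf r-\delta\mathbf p-\nu\mathbf q\|^2.
$$
It is maximized by projecting $\mathbf r$ on $\mathbf p$ and $\mathbf q$ and taking $n\upsilon$ to be the squared norm of the residual. This gives $\hat\delta_n-\delta=\sigma N_1/\|\mathbf p\|$, $\hat\nu_n-\nu=\sigma N_2/\|\mathbf q\|$, and $n\hat\upsilon_n=\sigma^2\sum_{k\ge3}N_k^2$. Since $\hat\mu_n=\hat\nu_n-\hat\delta_n/\Xb$, we get \eqref{eq:exact}.
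\end{proof}

\section{Asymptotic Distributions of the Estimators}
\label{sec:asymp}

The three results of this section are Theorems 4.1, 4.2, and 4.3 of \cite{KSS}. We begin with the regular case. The score of one observation has components
$$
\mathbf T(X)-\mathbf m,\qquad \frac{Z}{\sigma\sqrt X},\qquad \frac{\sqrt XZ}{\sigma},\qquad\frac{Z^2-1}{2\sigma^2}.
$$
For $\alpha>1$ we have $\E[X^{-1}]=\beta/(\alpha-1)$, so its covariance matrix, the Fisher information, is
\begin{equation}
\label{eq:Fisher}
\mathcal I(\bth)=\mathrm{diag}\Bigl(\mathcal G,\ \frac{\mathcal H}{\sigma^2},\ \frac1{2\sigma^4}\Bigr),\qquad
\mathcal H=\begin{bmatrix}\beta/(\alpha-1)&1\\1&\alpha/\beta\end{bmatrix}.
\end{equation}

\begin{theorem}
\label{thm:>1}
Let $\alpha>1$. Then $\sqrt n\,(\hat{\bth}_n-\bth)^\top\dto\mathcal N_5(\mathbf 0,\mathcal I^{-1}(\bth))$ as $n\to\infty$.
\end{theorem}

For $\alpha\le1$ the information about $\delta$ is infinite, and $\hat\delta_n$ converges faster. For $\alpha<1$, let $\xi_\alpha$ be a positive stable random variable with
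\begin{equation}
\label{eq:xi}
\E\bigl[e^{-t\xi_\alpha}\bigr]=\exp\left[-\Gamma(1-\alpha)t^\alpha\right],\quad t\ge0.
\end{equation}

\begin{theorem}
\label{thm:<1}
Let $0<\alpha<1$ and $\mathbf D_n=\mathrm{diag}(\sqrt n,\sqrt n,n^{1/(2\alpha)},\sqrt n,\sqrt n)$. Then
\begin{equation}
\label{eq:main}
\mathbf D_n(\hat{\bth}_n-\bth)^\top\dto(W_\alpha,W_\beta,W_\delta,W_\mu,W_\upsilon)^\top,\quad n\to\infty,
\end{equation}
where $(W_\alpha,W_\beta)$, $W_\delta$, $W_\mu$, $W_\upsilon$ are mutually independent,
\begin{equation}
\label{eq:marginals}
(W_\alpha,W_\beta)^\top\sim\mathcal N_2(\mathbf 0,\mathcal G^{-1}),\qquad
W_\mu\sim\mathcal N(0,\sigma^2\beta/\alpha),\qquad
W_\upsilon\sim\mathcal N(0,2\sigma^4),
\end{equation}
and, with $Z$ standard normal and independent of $\xi_\alpha$,
$$
W_\delta\stackrel d=\sigma\beta^{-1/2}[\Gamma(\alpha+1)]^{1/(2\alpha)}\xi_\alpha^{-1/2}Z.
$$
\end{theorem}

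\begin{theorem}
\label{thm:=1}
Let $\alpha=1$ and $\mathbf D_n=\mathrm{diag}(\sqrt n,\sqrt n,\sqrt{n\ln n},\sqrt n,\sqrt n)$. Then \eqref{eq:main} holds, where $(W_\alpha,W_\beta)$, $W_\delta$, $W_\mu$, $W_\upsilon$ are mutually independent, $W_\delta\sim\mathcal N(0,\sigma^2/\beta)$, and the other laws are given by \eqref{eq:marginals} with $\alpha=1$.
\end{theorem}

\begin{Remark}
\label{rem:indep}
In \cite{KSS}, the asymptotic independence of $\hat\delta_n$ and $(\hat\alpha_n,\hat\beta_n)$ is attributed to the conditional normality of $\hat\delta_n$ given the $X_i$. For $\alpha<1$ a further argument is needed. The rescaled conditional variance of $\hat\delta_n$ remains random in the limit, and it is computed from the same sample as $(\hat\alpha_n,\hat\beta_n)$. Lemma~\ref{lem:joint} supplies this argument. The idea is that $S_n$ is governed by the observations of order $n^{-1/\alpha}$, each of which contributes only $O(n^{-1/2}\ln n)$ to $\mathbf V_n$.
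\end{Remark}

\section{Appendix}
\label{sec:app}

Define a sequence $a_n$ and a random variable $S$ by
\begin{equation}
\label{eq:table}
(a_n,\ S)=
\begin{cases}
\bigl(n,\ \beta/(\alpha-1)\bigr),&\alpha>1;\\
\bigl(n^{1/\alpha},\ \beta[\Gamma(\alpha+1)]^{-1/\alpha}\xi_\alpha\bigr),&\alpha<1;\\
\bigl(n\ln n,\ \beta\bigr),&\alpha=1.
\end{cases}
\end{equation}
In all three theorems the normalizing matrix is $\mathbf D_n=\mathrm{diag}(\sqrt n,\sqrt n,\sqrt{a_n},\sqrt n,\sqrt n)$. Also $S>0$ almost surely: for $\alpha<1$, let $t\to\infty$ in \eqref{eq:xi}.

\subsection{A lemma on the gamma sample}

\begin{lemma}
\label{lem:joint}
For every $\alpha>0$, we have $(\mathbf V_n,S_n/a_n)\dto(\mathbf V,S)$ with $\mathbf V$ and $S$ independent.
\end{lemma}

\begin{proof}
For $\alpha>1$, combine \eqref{eq:V} with the law of large numbers for $S_n$.

Let $\alpha\le1$. Fix $\mathbf u\in\mathbb R^2$ and $z\in\mathbb C$ with $\operatorname{Re}z\ge0$, and put $U(x)=\mathbf u^\top(\mathbf T(x)-\mathbf m)$ and
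$$
J_n=n\,\E\Bigl[e^{\ii U(X)/\sqrt n}\bigl(1-e^{-z/(a_nX)}\bigr)\Bigr].
$$
The $X_i$ are IID, and $U(X)$ has mean zero and variance $\mathbf u^\top\mathcal G\mathbf u$. Therefore
\begin{equation}
\label{eq:transform}
\E\bigl[e^{\ii\mathbf u^\top\mathbf V_n-zS_n/a_n}\bigr]
=\Bigl(\E\bigl[e^{\ii U(X)/\sqrt n}\bigr]-\frac{J_n}n\Bigr)^n
=\Bigl(1-\frac{\frac12\mathbf u^\top\mathcal G\mathbf u+J_n+o(1)}{n}\Bigr)^n.
\end{equation}
It remains to find the limit of $J_n$. The substitution $x=y/a_n$ gives
\begin{equation}
\label{eq:J}
J_n=\frac{n}{a_n^\alpha}\cdot\frac{\beta^\alpha}{\Gamma(\alpha)}\int_0^\infty
\exp\Bigl[\frac{\ii U(y/a_n)}{\sqrt n}-\frac{\beta y}{a_n}\Bigr]\bigl(1-e^{-z/y}\bigr)y^{\alpha-1}\dd y.
\end{equation}

{\it Case $\alpha<1$.} Here $n/a_n^\alpha=1$. The first factor of the integrand has modulus at most one. It tends to one for each $y$, because $U(y/a_n)=O(\ln n)$. The rest of the integrand is bounded in modulus by the integrable function $\min(2,|z|/y)\,y^{\alpha-1}$. By dominated convergence,
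$$
J_n\to\Lambda(z):=\frac{\beta^\alpha}{\Gamma(\alpha)}\int_0^\infty\bigl(1-e^{-z/y}\bigr)y^{\alpha-1}\dd y.
$$
This limit does not depend on $\mathbf u$, and the same bound shows that it is continuous in $z$. Thus \eqref{eq:transform} tends to the product $e^{-\mathbf u^\top\mathcal G\mathbf u/2}\,e^{-\Lambda(z)}$. Taking $z$ purely imaginary, we see from L\'evy's continuity theorem that $(\mathbf V_n,S_n/a_n)\dto(\mathbf V,S')$ for some $S'\ge0$ independent of $\mathbf V$. Taking $\mathbf u=\mathbf 0$ and $z=t>0$, we get $\E[e^{-tS'}]=e^{-\Lambda(t)}$. Substitute $w=t/y$ and integrate by parts:
$$
\Lambda(t)=\frac{(\beta t)^\alpha}{\Gamma(\alpha)}\int_0^\infty\frac{1-e^{-w}}{w^{1+\alpha}}\dd w
=\frac{\Gamma(1-\alpha)}{\Gamma(\alpha+1)}(\beta t)^\alpha.
$$
By \eqref{eq:xi} and \eqref{eq:table}, $S'$ has the law of $S$.

{\it Case $\alpha=1$.} Here $n/a_n=1/\ln n$. Take $\mathbf u=\mathbf 0$ in \eqref{eq:J}. The difference between $1-e^{-z/y}$ and $(z/y)\mathbf 1_{\{y>1\}}$ is bounded, and is $O(y^{-2})$ at infinity, so it is integrable. Hence
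$$
J_n=\frac{\beta}{\ln n}\Bigl(z\int_{\beta/a_n}^\infty\frac{e^{-w}}{w}\dd w+O(1)\Bigr)
=\frac{\beta z\ln a_n+O(1)}{\ln n}\to\beta z,
$$
where $w=\beta y/a_n$. By \eqref{eq:transform} and L\'evy's theorem, $S_n/a_n\dto\beta$. This limit is constant, so the convergence holds jointly with \eqref{eq:V}.
\end{proof}

\subsection{Proof of Theorems \ref{thm:>1}, \ref{thm:<1}, and \ref{thm:=1}}
By \eqref{eq:exact} and the CLT,
$$
\sqrt n\,(\hat\upsilon_n-\upsilon)=\frac{\sigma^2}{\sqrt n}\sum_{k=3}^n(N_k^2-1)-\frac{2\sigma^2}{\sqrt n}\dto W_\upsilon\sim\mathcal N(0,2\sigma^4).
$$
For each $n$, Proposition~\ref{prop:exact} shows that $(\mathbf V_n,S_n)$, $N_1$, $N_2$, and $\hat\upsilon_n$ are mutually independent. Together with Lemma~\ref{lem:joint}, this gives
$$
\bigl(\mathbf V_n,\ S_n/a_n,\ N_1,\ N_2,\ \sqrt n\,(\hat\upsilon_n-\upsilon)\bigr)\dto(\mathbf V,\ S,\ N_1,\ N_2,\ W_\upsilon),
$$
where the five entries on the right are mutually independent.

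Next, $\Xb\to\alpha/\beta$ in probability, and $n/a_n\to\kappa$, where $\kappa=1$ for $\alpha>1$ and $\kappa=0$ for $\alpha\le1$. In either case $S-\kappa\beta/\alpha>0$ almost surely. We may therefore apply the Slutsky and continuous mapping theorems to \eqref{eq:ab} and \eqref{eq:exact}. This yields \eqref{eq:main} for every $\alpha>0$, with
\begin{equation}
\label{eq:limit}
\begin{bmatrix}W_\alpha\\W_\beta\end{bmatrix}=\mathcal G^{-1}\mathbf V\sim\mathcal N_2(\mathbf 0,\mathcal G^{-1}),\quad
W_\delta=\frac{\sigma N_1}{\sqrt{S-\kappa\beta/\alpha}},\quad
W_\mu=\sigma\sqrt{\frac\beta\alpha}\,N_2-\kappa\frac\beta\alpha W_\delta.
\end{equation}

If $\alpha\le1$, then $W_\delta=\sigma S^{-1/2}N_1$ and $W_\mu=\sigma\sqrt{\beta/\alpha}\,N_2$, so the four components are independent. Inserting $S$ from \eqref{eq:table} proves Theorems~\ref{thm:<1} and~\ref{thm:=1}.

If $\alpha>1$, then $S-\beta/\alpha=\beta/[\alpha(\alpha-1)]$ is constant. The limit is centered Gaussian, with independent blocks $(W_\alpha,W_\beta)$, $(W_\delta,W_\mu)$, and $W_\upsilon$. By \eqref{eq:limit}, the middle block has covariance matrix
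$$
\sigma^2\begin{bmatrix}\alpha(\alpha-1)/\beta&-(\alpha-1)\\-(\alpha-1)&\beta\end{bmatrix}=\sigma^2\mathcal H^{-1}.
$$
In view of \eqref{eq:Fisher}, this proves Theorem~\ref{thm:>1}. \qed

\begin{thebibliography}{99}

\bibitem{Feller} \textsc{W. Feller} (1971). \textit{An Introduction to Probability Theory and Its Applications}, Volume II. Second edition. Wiley.

\bibitem{Janson} \textsc{S. Janson} (2011). Stable Distributions. arXiv:1112.0220.

\bibitem{KR} \textsc{N. Komarova, I. Rivin} (2001). Harmonic Mean, Random Polynomials and Stochastic Matrices. arXiv:math/0105236.

\bibitem{KKP} \textsc{S. Kotz, T. J. Kozubowski, K. Podg\'orski} (2001). \textit{The Laplace Distribution and Generalizations}. Birkh\"auser.

\bibitem{KSS} \textsc{T. J. Kozubowski, A. Sarantsev, J. A. Spiker} (2026). Modeling Stock Returns and Volatility Using Bivariate Gamma Generalized Laplace Law. arXiv:2605.00196.

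\bibitem{MS} \textsc{D. B. Madan, E. Seneta} (1990). The Variance Gamma (V.G.) Model for Share Market Returns. \textit{Journal of Business} \textbf{63}, 511--524.

\bibitem{RG} \textsc{S. Resnick, P. Greenwood} (1979). A Bivariate Stable Characterization and Domains of Attraction. \textit{Journal of Multivariate Analysis} \textbf{9}, 206--221.

\bibitem{Sar} \textsc{A. Sarantsev} (2026). Fast Convergence for Weighted Least Squares Estimates. arXiv:2605.00198.

\bibitem{Scheffe} \textsc{H. Scheff\'e} (1959). \textit{The Analysis of Variance}. Wiley.

\bibitem{Sharpe} \textsc{M. Sharpe} (1969). Operator-Stable Probability Distributions on Vector Groups. \textit{Transactions of the American Mathematical Society} \textbf{136}, 51--65.

\end{thebibliography}

\end{document}
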